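\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega_{\rm eq}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\gw}{\mathfrak w}

\title{Class-Independent Trajectory Complexity and Minimax Rates\\ for Picard-Type Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

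\begin{document}
\maketitle

\begin{abstract}
A training set for the solution operator of an evolution equation has two sizes: the number $n$ of trajectories and the number $q$ of points at which each is queried. Trajectories are the expensive resource, so one would like to know how many of them a large class of unknown equations requires. For models built on Duhamel--Picard iteration, Taniguchi and Sonoda bounded the risk by an entropy integral of the equation class divided by $\sqrt n$. Under the same assumption and for the same estimator, we prove that the entropy is divided by the total number $nq$ of queries. The remaining statistical term is $O(n^{-1}\log^3 n)$ for every admissible class, every dimension and every Picard depth. Under an additional parabolic regularity condition it is $O(n^{-1})$, and a class of entropy $\eps^{-p}$, $p\ne2$, is then learned at the rate $n^{-1}+(nq)^{-2/p}$. We prove matching minimax lower bounds for semilinear heat and fractional heat equations with unknown coefficients on the torus.
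\end{abstract}

\section{Introduction}
In operator learning for partial differential equations (PDEs), a surrogate for the solution map is fitted to sampled solutions. Each of the $n$ trajectories requires a simulation or an experiment. Once a trajectory exists, reading it at $q$ space-time points is comparatively cheap. A generalization bound should therefore say which part of the error calls for new trajectories and which part can be removed by more queries.

Taniguchi and Sonoda \cite{TS} study this problem for equations $\partial_tu+Au=F(u)$ in which $(A,F)$ is an unknown member of a class with uniformly $\delta$-contractive Picard maps. Their main theorem concerns empirical risk minimization over Picard iterates of depth $\ell$. In the full-information case it states that, with probability at least $1-\zeta$,
\begin{equation}\label{eq:TS}
L[\widehat\Gamma]\le\eps_{\rm imp}+\frac{M^2\delta^{2\ell}}{(1-\delta)^2}+CM\widehat{\mathfrak R}+CM^2\sqrt{\frac{\log(2/\zeta)}n}.
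\end{equation}
The Rademacher complexity $\widehat{\mathfrak R}$ is then bounded by $n^{-1/2}$ times the entropy integral of the class. This bound does not improve with $q$, and the integral diverges when the entropy grows like $\eps^{-p}$ with $p\ge2$. Must a richer class of equations require more trajectories?

We show that, given enough queries, it need not. The reason is that a Picard step consists of linear maps and one scalar nonlinearity. Once the query point is fixed, the Picard iterates of all admissible equations together have Gaussian complexity of order $n^{-1/2}$ as functions of the initial datum. The size of the class matters only when an integral over query points is replaced by a sum, and in that step all $nq$ queries are conditionally independent.

The table compares the statistical error for a class of entropy $\eps^{-p}$.
\begin{center}
\begin{tabular}{lll}
\toprule
 & $p<2$ & $p>2$\\
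\midrule
Taniguchi and Sonoda \cite{TS} & $n^{-1/2}$ & entropy integral diverges\\
General realizable regression, up to logarithms & $n^{-1}$ & $n^{-2/p}$\\
Theorem~\ref{thm:main} (assumption of \cite{TS}) & $n^{-1}$ & $n^{-1}\log^3n+(nq)^{-2/p}$\\
Theorem~\ref{thm:sharp} (parabolic regularity) & $n^{-1}$ & $n^{-1}+(nq)^{-2/p}$\\
Lower bounds (Proposition~\ref{prop:lower}, Theorem~\ref{thm:torus}) & $n^{-1}$ & $n^{-1}+(nq)^{-2/p}$\\
\bottomrule
\end{tabular}
\end{center}

The paper makes four contributions. First, we bound the Gaussian complexity of Picard iterates at a fixed query point without any entropy condition. Second, we divide the Rademacher term of \eqref{eq:TS} by $\sqrt q$ and prove a fast-rate version, also for finitely many input sensors. Third, we remove the logarithms under parabolic regularity by studying one-step residuals along the true solution. Fourth, we determine the minimax risk jointly in $n$ and $q$ for concrete equation classes, which realize every exponent $p>2$.

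\section{Related Work}
The closest work is \cite{TS}, whose setting and estimator we adopt. It builds on the Picard-aligned neural operators of \cite{FTO}; see \cite{Sch} for later approximation results. Fast and minimax rates for holomorphic operators are obtained in \cite{RWZ,HWZ}, and the survey \cite{BFN} asks about minimax optimality of empirical risk minimization beyond holomorphic classes. The bounds of \cite{Yang} divide the noise term by the total number of queries, but retain a term in which the model complexity is divided by the number of inputs. For linear equations probed with suitable Gaussian inputs, low-rank methods are available \cite{BKST}; our input distribution is arbitrary. Rates with separate terms in $n$ and $nq$ are familiar from mean estimation for functional data \cite{CY}, where there is no input variable.

The passage from $n^{-1/2}$ to nearly $n^{-1}$ in realizable regression is well known \cite{SST}. Our Lemma~\ref{lem:levels} obtains it by summing a classical margin argument \cite{AB99,AB00} over scales, and we do not regard that step as the main novelty. No argument based on entropy alone can give our rate for $p>2$. Indeed, consider Lipschitz functions of $p$ coordinates of the input, viewed as operators with constant output. They have entropy $\eps^{-p}$, further queries reveal nothing, and the rate is $n^{-2/p}$ for every $q$.

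Several other ideas are borrowed. Peeling off layers with $\ell^1$-bounded weights goes back to \cite{BM}; see also \cite{BK}, the Gaussian chain rule of \cite{Mau}, and the covering-number bound for contractive networks in \cite{FB}. Here the activation is unknown, and the loss per layer must be small enough for every $\delta<1$. Lemma~\ref{lem:maurey} is a sup-norm version of the stratified Maurey sampling of \cite{Mak}. The multiplier estimate \eqref{eq:decay} is standard Littlewood--Paley theory \cite{BCD}.

\section{Problem Setting}
Let $D\subset\R^d$ be a bounded Lipschitz domain or the torus $\mathbb T^d=\R^d/(2\pi\mathbb Z)^d$, and put $Q_T=D\times(0,T)$. Let $X_0$ be $C_b(D)$ or $C(\overline D)$, and let $X=C([0,T];X_0)$. An unmarked norm is a supremum norm or the associated operator norm. Covering numbers are written $\mathcal N$, and \emph{entropy} means $\log\mathcal N$. As usual, the suprema below are assumed measurable.

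\subsection{Target Operator Class}
An equation $\partial_tu+Au=F(u)$ is specified by $\omega=(A,F)$. Here $-A$ generates a strongly continuous semigroup $S_A$ on $X_0$, and $F$ is continuous with $F(0)=0$. For an initial datum $v$, the Picard map is
\[
\cT_{\omega,v}[u]=S_A(\cdot)v+\cK_A[F(u)],\qquad \cK_A[g](t)=\int_0^tS_A(t-\tau)g(\tau)\,d\tau .
\]
Let $U_{0,R}\subset X_0$ and $U_M\subset X$ be the closed centered balls of radii $R$ and $M$. The class $\Om$ of equations is always subject to the assumption of \cite{TS}.

\begin{assumption}\label{ass:contraction}
There are $\delta\in(0,1)$ and $C_S>0$ such that, for all $\omega\in\Om$, $v,v'\in U_{0,R}$ and $u,u'\in U_M$:
\begin{enumerate}[(a)]
\item $\cT_{\omega,v}[u]\in U_M$ and $\|\cT_{\omega,v}[u]-\cT_{\omega,v}[u']\|\le\delta\|u-u'\|$;
\item $\|\cT_{\omega,v}[u]-\cT_{\omega,v'}[u]\|\le C_S\|v-v'\|$.
\end{enumerate}
\end{assumption}

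The solution $\cG_\omega(v)\in U_M$ is the fixed point of $\cT_{\omega,v}$. Contraction gives
\begin{equation}\label{eq:fixed}
\|\cT_{\omega,v}^{[\ell]}[0]-\cG_\omega(v)\|\le M\delta^\ell,\qquad
\|\cG_\omega(v)-\cG_\omega(v')\|\le\frac{C_S}{1-\delta}\|v-v'\|,
\end{equation}
where $[\ell]$ denotes $\ell$-fold composition. The target is $\cG_*=\cG_{\omega_*}$ for an unknown $\omega_*\in\Om$.

\subsection{Data Distribution and Risks}
Fix $s_0>d/2$. Let $U_0$ be the centered ball of radius $R_0>0$ in the Hilbert space $H^{s_0}(D)$, with $U_0\subset U_{0,R}$. Let $\Pi$ and $\mu$ be probability measures on $U_0$ and $Q_T$, and write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The data are independent $v_i\sim\Pi$ and $z_{ij}\sim\mu$, for $i\le n$ and $j\le q$, together with the exact values $\cG_*(v_i)(z_{ij})$. For $b:U_0\times Q_T\to\R$ set
\[
L[b]=\E_{v\sim\Pi}\|b(v,\cdot)-\cG_*(v)\|_\mu^2,\qquad
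\widehat L[b]=\frac1{nq}\sum_{i,j}|b(v_i,z_{ij})-\cG_*(v_i)(z_{ij})|^2 .
\]

We treat both observation models of \cite{TS} through a class $\mathcal J$ of maps $U_0\to U_0$. In the \emph{full-information} case, $\mathcal J=\{{\rm id}\}$. In the \emph{finite-observation} case, $\mathcal J=\{E\circ P_m:E\in\mathcal E_m\}$, where $P_m$ records $m$ sensor values and $\mathcal E_m$ is a class of reconstructions $\R^m\to U_0$.

\section{Picard Iteration at a Fixed Query Point}
The hypothesis class is
\[
\cB_\ell=\{b_{\omega,J,\ell}:\omega\in\Om,\ J\in\mathcal J\},\qquad b_{\omega,J,\ell}(v,z)=\cT_{\omega,J(v)}^{[\ell]}[0](z).
\]
Put $\eps_{\rm rec}^2=\inf_J\E_\Pi\|J(v)-v\|^2$, which vanishes under full information. By \eqref{eq:fixed},
\begin{equation}\label{eq:app}
\eps_{\rm app}:=\inf_{b\in\cB_\ell}L[b]\le\Big(M\delta^\ell+\frac{C_S\,\eps_{\rm rec}}{1-\delta}\Big)^2 .
\end{equation}

\subsection{A Normal Form for One Step}
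Assumption~\ref{ass:contraction} refers only to the composite map $u\mapsto\cK_A[F(u)]$. It nevertheless controls the product of the two Lipschitz constants. Let $\cL$ be the set of $1$-Lipschitz functions on $[-M,M]$ that vanish at $0$.

\begin{lemma}[Normal form]\label{lem:normal}
For each $\omega\in\Om$ we have $\sup_{t\le T}\|S_A(t)\|\le M/R$. Moreover, there are $f_\omega\in\cL$ and a linear operator $\widetilde\cK_\omega$ on $X$ of norm $1$ such that $\cK_A[F(u)]=\delta\,\widetilde\cK_\omega[f_\omega(u)]$ for all $u\in U_M$.
\end{lemma}

\subsection{Gaussian Complexity of the $\ell$-Step Model}
Let $g_1,g_2,\dots$ be independent standard normal variables. Let $\rho$ be the least constant such that
\[
\E\sup_{J\in\mathcal J}\Big\|\sum_{i\le k}g_iJ(v_i)\Big\|\le\rho R\sqrt k\qquad\text{for all }k\le2n,\ v_1,\dots,v_k\in U_0,
\]
and set $\kappa=\rho(1-\delta)^{-1}+(1-\delta)^{-3/2}$.

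If $\mathcal J$ is a singleton, then $\rho\le1$. This follows from $\|\cdot\|\le(R/R_0)\|\cdot\|_{H^{s_0}}$ and the Hilbert space identity $\E\|\sum g_iy_i\|_{H^{s_0}}^2=\sum\|y_i\|_{H^{s_0}}^2$. We also have $\rho\le1$ for any family of linear maps, because a linear map preserving $U_0$ has norm at most $1$ on $H^{s_0}$. Thus $\kappa\le2(1-\delta)^{-3/2}$ under full information, for any fixed reconstruction, and for any class of linear reconstructions.

\begin{proposition}[Class-independent complexity]\label{prop:gauss}
There is a universal constant $C$ such that, for all $\ell$, all $k\le2n$ and all $v_1,\dots,v_k\in U_0$,
\[
\E\sup_{b\in\cB_\ell}\ \sup_{z\in Q_T}\ \sum_{i\le k}g_i\,b(v_i,z)\le C\kappa M\sqrt k .
\]
\end{proposition}

The same point $z$ appears in every summand. This lets the sum pass through $S_A$ and $\cK_A$, after which only their norms matter. Appendix~\ref{app:A} contains the proofs for this section.

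\section{Generalization Error Bounds}
Let $\widehat b\in\cB_\ell$ satisfy $\widehat L[\widehat b]\le\inf_{\cB_\ell}\widehat L+\eps_{\rm opt}$; exact minimizers have $\eps_{\rm opt}=0$. As in \cite{TS}, it is realized as $\widehat\Gamma={\rm embed}(\widehat b)$ by an arbitrary implementation map, and
\[
\eps_{\rm imp}=\sup_{b\in\cB_\ell}|L[{\rm embed}\,b]-L[b]|,\qquad
\widehat{\mathfrak R}=\E_\sigma\sup_{b\in\cB_\ell}\frac1{n\sqrt q}\sum_{i,j}\sigma_{ij}b(v_i,z_{ij}),
\]
with independent uniform signs $\sigma_{ij}$. Let $\cH(\eps)\in[0,\infty]$ be the supremum, over sets $W\subset U_0$ of at most $2n$ points, of the sup-norm entropy of $\cB_\ell$ restricted to $W\times Q_T$. Define
\begin{equation}\label{eq:Psi}
\Psi(N)=\int_0^M\eps\,\min\Big\{1,\frac{\cH(\eps)}N\Big\}\,d\eps .
\end{equation}

\begin{theorem}[Generalization error bounds]\label{thm:main}
Under Assumption~\ref{ass:contraction} there is a universal constant $C$ such that, for all $\Pi,\mu,n,q,\ell$ and $\zeta\in(0,1)$, each of the following holds with probability at least $1-\zeta$:
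\begin{enumerate}[\rm (i)]
\item $\displaystyle L[\widehat\Gamma]\le\eps_{\rm imp}+\eps_{\rm opt}+\eps_{\rm app}+\frac{CM\widehat{\mathfrak R}}{\sqrt q}+CM^2\sqrt{\frac{\kappa^2+\log(2/\zeta)}n}$;
\item $\displaystyle L[\widehat\Gamma]\le\eps_{\rm imp}+C\Big(\eps_{\rm opt}+\eps_{\rm app}+\Psi(nq)+\min\Big\{\Psi(n),\frac{\kappa^2M^2\log^3(en)}n\Big\}+\frac{M^2\log(2/\zeta)}n\Big)$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:B}, inserts between $L$ and $\widehat L$ the risk on fully observed training trajectories,
\[
\overline L[b]=\frac1n\sum_{i\le n}\|b(v_i,\cdot)-\cG_*(v_i)\|_\mu^2 .
\]
We compare $L$ with $\overline L$ one query point at a time, using Proposition~\ref{prop:gauss}. We compare $\overline L$ with $\widehat L$ conditionally on the initial data.

If $\cH(\eps)$ is finite for all $\eps>0$, then $\Psi(nq)\to0$ as $q\to\infty$. So, for bounded $\kappa$, statistical error $\eps$ requires only $O(\eps^{-1}\log^3(1/\eps))$ trajectories, however fast the entropy grows. For linear reconstructions this number is also independent of the number $m$ of sensors.

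With a universal constant, at least one logarithm is necessary in (ii); see Remark~\ref{rem:log}. The following condition removes all of them, again with no restriction on the entropy.

\begin{assumption}[Parabolic regularity]\label{ass:regular}
\leavevmode
\begin{enumerate}[(a)]
\item $\mu$ has a Lebesgue density on $Q_T$ that is bounded above and away from zero.
\item There are $C_2,L_0$ with $\|S_A(t)y\|_{L^2}\le C_2\|y\|_{L^2}$ and ${\rm Lip}_{[-M,M]}(F)\le L_0$ for all $(A,F)\in\Om$, $t\le T$ and $y\in X_0$.
\item The set $\cG_*(U_0)$ of true solutions is bounded in $C^{0,\alpha}(Q_T)$ for some $\alpha\in(0,1)$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Bound without logarithms]\label{thm:sharp}
In the full-information case, under Assumptions~\ref{ass:contraction} and~\ref{ass:regular}, with probability at least $1-\zeta$,
\[
L[\widehat\Gamma]\le\eps_{\rm imp}+C\Big(\eps_{\rm opt}+\delta^{2\ell}+\Psi(nq)+\frac{\log(2/\zeta)}n\Big).
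\]
Here $C$ depends only on $D,T,s_0,R_0,R,M$ and the constants in the two assumptions.
\end{theorem}

The proof, in Appendix~\ref{app:C}, replaces the prediction error by the residual of a single Picard step applied to the true solution. At a fixed query point these residuals have entropy exponent strictly below $2$, for every class.

\paragraph{Explicit rates.}
Following \cite{TS}, let $\cH_\Omega$ be the entropy of $\Om$ for the distance
\[
d_\Omega(\omega,\omega')=\sup_{v\in U_{0,R},\,u\in U_M}\|\cT_{\omega,v}[u]-\cT_{\omega',v}[u]\| .
\]

\begin{corollary}\label{cor:rates}
Consider full information, with $\delta^{2\ell}\le1/n$ and $\eps_{\rm opt}\le M^2/n$. Each bound below holds with probability at least $1-\zeta$.
\begin{enumerate}[\rm (i)]
\item If $\mathcal I=\int_0^M\sqrt{\cH_\Omega((1-\delta)\eps)}\,d\eps<\infty$, then $L[\widehat\Gamma]\le\eps_{\rm imp}+C(\mathcal I^2+M^2\log(2/\zeta))/n$ with universal $C$.
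\item If $\cH_\Omega(\eps)=O(\eps^{-p})$ with $p>2$, then
\[
L[\widehat\Gamma]\le\eps_{\rm imp}+C\Big((nq)^{-2/p}+\frac{\log^3(en)+\log(2/\zeta)}n\Big),
\]
with $C$ independent of $n,q,\ell,\zeta$. Under Assumption~\ref{ass:regular}, the term $\log^3(en)$ can be deleted.
\end{enumerate}
\end{corollary}

To discuss optimality, let $\mathfrak M_{n,q}(\Om)=\inf_{\widehat\Gamma}\sup_{\Pi}\sup_{\omega_*\in\Om}\E L[\widehat\Gamma]$. The infimum runs over all full-information estimators, which may be randomized and need not be of Picard type.

\begin{proposition}\label{prop:lower}
For all $\omega,\omega'\in\Om$ and $v\in U_0$, we have $\mathfrak M_{n,q}(\Om)\ge\|\cG_\omega(v)-\cG_{\omega'}(v)\|_\mu^2/(16n)$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:B}.

\section{A Concrete Example: Unknown Coefficients on the Torus}
Let $D=\mathbb T^d$ and let $\mu$ be uniform on $Q_T$. The nonlinearity ranges over all $F$ with $F(0)=0$ and ${\rm Lip}_{[-M,M]}(F)\le L_0$, where $L_0>0$. We require
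\begin{equation}\label{eq:time}
e^{2T}(R+TL_0M)\le M,\qquad e^{2T}TL_0\le\delta ,
\end{equation}
which holds for small $T$ when $R<M$. We consider two classes of linear parts.

For $0<\gamma\le2$, the class $\Omega_\gamma$ has
\[
A=(-\Delta)^{\gamma/2}+B_{V,w},\qquad B_{V,w}u=Vu-w\langle u\rangle,\qquad V,w\in C(\mathbb T^d),\quad\|V\|,\|w\|\le1,
\]
where $\langle u\rangle$ is the spatial mean. Thus $V$ is an unknown potential and $w$ is an unknown profile of mass reinjection, as in diffusion with resetting \cite{EM}.

The class $\Omega_{\rm ell}$ has $A=-\nabla\cdot(a\nabla)+c$. Here $a$ is a smooth symmetric matrix field with eigenvalues in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$, and $c$ is smooth with $0\le c\le1$. No bound on derivatives is imposed.

\begin{theorem}[Minimax rates]\label{thm:torus}
Assume \eqref{eq:time}. The following hold with constants independent of $n$ and $q$.
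\begin{enumerate}[\rm (i)]
\item The class $\Omega_\gamma$ satisfies $\cH_\Omega(\eps)=O(\eps^{-\max\{1,d/\gamma\}})$. If $d\ne2\gamma$, then
\[
\mathfrak M_{n,q}(\Omega_\gamma)\asymp\frac1n+(nq)^{-2\gamma/d}.
\]
If $d=2\gamma$, the lower bound still holds, and the second term of the upper bound gains a factor $\log(enq)$.
\item There is $\beta>0$, depending on $d,s_0,\lambda,\Lambda$, such that $n^{-1}\lesssim\mathfrak M_{n,q}(\Omega_{\rm ell})\lesssim n^{-1}+q^{-\beta}$.
\end{enumerate}
The upper bounds are attained by $\widehat b$ with $\ell\ge\log n/(2|\log\delta|)$ and $\eps_{\rm opt}\le1/n$.
\end{theorem}

The proof is in Appendix~\ref{app:D}. For example, take $\gamma=2$ and $d>4$. Risk $\eps$ is then attainable exactly when $n\gtrsim\eps^{-1}$ and $nq\gtrsim\eps^{-d/4}$. The dimension affects the exponent of the query budget only.

\section{Conclusion}
In Picard-type operator learning, the entropy of the equation class determines how many point queries suffice. The number of trajectories needed for risk $\eps$ is of order $\eps^{-1}$, up to logarithms under contraction alone and up to constants under parabolic regularity. Both terms of the resulting rate are necessary, and empirical risk minimization attains them.

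\appendix
\section*{Limitations}
As in \cite{TS}, the labels are exact, the time interval is short enough for contraction, and the cost of optimization is not analyzed. The best power of the logarithm in Theorem~\ref{thm:main}(ii) lies between one and three; we do not determine it. For classes of nonlinear reconstructions, $\rho$ must be estimated separately. The lower bounds are worst-case over $\Pi$, and the query lower bound for $\Omega_\gamma$ uses the unknown profile $w$.

\section{Complexity at a Fixed Query Point: Proofs of Lemma~\ref{lem:normal} and Proposition~\ref{prop:gauss}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
For $\|v\|\le R$ we have $S_A(\cdot)v=\cT_{\omega,v}[0]\in U_M$. This gives the first claim and shows that $\cK_A$ is bounded. Also $\cK_A\ne0$, since $S_A(0)=I$.

Fix $-M\le a<a'\le M$ and $h\in X$ with $\|h\|\le1$. Let $\varphi$ equal $a$ on $(-\infty,0]$, equal $a'$ on $[1,\infty)$, and be affine in between. For $0\le j<N$ put $u_j^\pm=\varphi(Nh_\pm-j)$, where $h_\pm$ are the positive and negative parts of $h$. Then $u_j^\pm\in U_M$ and $\|u_j^+-u_j^-\|\le a'-a$. Assumption~\ref{ass:contraction}(a) gives
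\begin{equation}\label{eq:avg}
\Big\|\cK_A\Big[\frac1N\sum_{j<N}\big(F(u_j^+)-F(u_j^-)\big)\Big]\Big\|\le\delta(a'-a).
\end{equation}
For $s\in[0,1]$, exactly $\lfloor Ns\rfloor$ indices satisfy $Ns-j\ge1$, and at most one satisfies $0<Ns-j<1$. So the average in \eqref{eq:avg} converges uniformly to $(F(a')-F(a))h$ as $N\to\infty$. Taking the supremum over $h$ yields
\[
\|\cK_A\|\,|F(a')-F(a)|\le\delta(a'-a).
\]
Now take $\widetilde\cK_\omega=\cK_A/\|\cK_A\|$ and $f_\omega=\|\cK_A\|F/\delta$.
\end{proof}

For $\mathcal V\subset[-M,M]^k$ write $\gw(\mathcal V)=\E\sup_{y\in\mathcal V}\sum_ig_iy_i$ and $\cL\circ\mathcal V=\{(f(y_i))_{i\le k}:f\in\cL,\ y\in\mathcal V\}$. We use two classical facts.
\begin{itemize}
\item The sup-norm entropy of $\cL$ at scale $\eps$ is at most $CM/\eps$ \cite{KT}.
\item If centered Gaussian processes satisfy $\E(Y_s-Y_t)^2\le\E(Y'_s-Y'_t)^2$ for all $s,t$, then $\E\sup Y\le\E\sup Y'$ (Sudakov--Fernique; \cite[Theorem~7.2.11]{Ver}).
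\end{itemize}

\begin{lemma}\label{lem:layer}
We have $\gw(\cL\circ\mathcal V)\le\delta^{-1/2}\gw(\mathcal V)+CM\sqrt{k/(1-\delta)}$.
\end{lemma}

\begin{proof}
For each $j\ge1$, partition $\cL$ into at most $\exp(C2^j)$ cells of diameter at most $2M2^{-j}$. Attach to each cell of each partition its own standard normal variable, independent of all others and of $(g_i)$. Let $\eta_j(f)$ be the variable of the level-$j$ cell containing $f$, and set $W_f=4M\sum_{j\ge1}2^{-j}\eta_j(f)$. Then
\[
\E\sup_fW_f\le4M\sum_j2^{-j}\sqrt{2C2^j}\le C'M .
\]
If $f\ne f'$, choose $j\ge1$ with $2M2^{-j}<\|f-f'\|\le4M2^{-j}$. The two functions lie in different level-$j$ cells, so $\E(W_f-W_{f'})^2\ge\|f-f'\|^2$.

In the Euclidean norm, the Cauchy--Schwarz inequality gives
\[
|f(y)-f'(y')|^2\le\big(|y-y'|+\sqrt k\,\|f-f'\|\big)^2\le\frac{|y-y'|^2}\delta+\frac{k\|f-f'\|^2}{1-\delta}.
\]
Apply the Sudakov--Fernique inequality to the processes $\sum_ig_if(y_i)$ and $\delta^{-1/2}\sum_ig_iy_i+\sqrt{k/(1-\delta)}\,W_f$, both indexed by $(f,y)$.
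\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Let $\mathcal V_\ell=\{(b(v_i,z))_{i\le k}:b\in\cB_\ell,\ z\in Q_T\}$, so that $\mathcal V_0=\{0\}$. By Lemma~\ref{lem:normal} and linearity,
\[
\sum_ig_ib_{\omega,J,\ell+1}(v_i,\cdot)=S_A(\cdot)\sum_ig_iJ(v_i)+\delta\,\widetilde\cK_\omega\Big[\sum_ig_if_\omega\big(b_{\omega,J,\ell}(v_i,\cdot)\big)\Big].
\]
Since $\cL=-\cL$, the supremum norm of the expression in square brackets is at most $\sup_{y\in\cL\circ\mathcal V_\ell}\sum_ig_iy_i$. Take the supremum over $\omega,J,z$ and then the expectation. With Lemma~\ref{lem:layer}, this gives
\[
\gw(\mathcal V_{\ell+1})\le\rho M\sqrt k+\delta\,\gw(\cL\circ\mathcal V_\ell)
\le\sqrt\delta\,\gw(\mathcal V_\ell)+M\sqrt k\Big(\rho+\frac C{\sqrt{1-\delta}}\Big).
\]
Iterate, and use $1-\sqrt\delta\ge(1-\delta)/2$.
\end{proof}

\section{Generalization Error Bounds: Proofs of Theorem~\ref{thm:main}, Corollary~\ref{cor:rates} and Proposition~\ref{prop:lower}}\label{app:B}

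For a nonincreasing $H:(0,M]\to[0,\infty]$, define $\Psi_H$ by \eqref{eq:Psi} with $H$ in place of $\cH$.

\begin{lemma}\label{lem:levels}
Let $\mathcal U$ be a class of functions $\mathcal Z\to[-2M,2M]$ whose restriction to any $2N$ points has sup-norm entropy at most $H$. Let $Z_1,\dots,Z_N\in\mathcal Z$ be independent. Write $P$ for the average of their laws and $\widehat P$ for their empirical measure. For $x>0$, with probability at least $1-e^{-x}$,
\[
\sup_{h\in\mathcal U}\big(Ph^2-48\widehat Ph^2\big)\le C\Psi_H(N)+\frac{CM^2(1+x)}N .
\]
\end{lemma}

\begin{proof}
Fix $\eps\le M$ and put $Y=N\sup_h\{\frac13P(|h|>\eps)-\widehat P(|h|>\eps/2)\}$. Let $(Z_i')$ be an independent copy of the sample. By Jensen's inequality,
\[
\E e^Y\le\E\sup_h\exp\sum_i\Big(\tfrac13\mathbf 1\{|h(Z_i')|>\eps\}-\mathbf 1\{|h(Z_i)|>\eps/2\}\Big).
\]
The right side is unchanged if each pair $(Z_i,Z_i')$ is swapped independently with probability $1/2$.

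Condition on the $2N$ points before swapping, and take an $\eps/4$-net on them. If $h'$ is a net element within $\eps/4$ of $h$, then on these points the set $G=\{|h'|>3\eps/4\}$ satisfies $\{|h|>\eps\}\subset G\subset\{|h|>\eps/2\}$. The supremum is therefore bounded by a sum, over at most $e^{H(\eps/4)}$ sets $G$, of
\[
\prod_i\exp\big(\tfrac13\mathbf 1_G(Z_i')-\mathbf 1_G(Z_i)\big).
\]
Under the swaps the factors are independent, and each has mean $1$, $e^{-2/3}$ or $(e^{1/3}+e^{-1})/2<1$. Hence $\E e^Y\le e^{H(\eps/4)}$.

Apply Markov's inequality at each scale $\eps_j=2M2^{-j}$, $j\ge1$, and take a union bound. With probability at least $1-e^{-x}$, for all $j$ and $h$,
\[
P(|h|>\eps_j)\le3\widehat P(|h|>\eps_j/2)+3\min\Big\{1,\frac{H(\eps_j/4)}N\Big\}+\frac{3(j+x)}N .
\]
The minimum is allowed because the left side is at most $1$. Multiply by $3\eps_j^2$ and sum over $j$, using, for $|s|\le2M$,
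\[
s^2\le3\sum_j\eps_j^2\mathbf 1\{|s|>\eps_j\},\qquad\sum_j\eps_j^2\mathbf 1\{|s|>\eps_j/2\}\le\tfrac{16}3s^2 .
\]
Finally, by monotonicity, $\eps_j^2\min\{1,H(\eps_j/4)/N\}$ is at most a constant times the part of the integral $\Psi_H(N)$ over $[\eps_j/8,\eps_j/4]$.
\end{proof}

\begin{lemma}\label{lem:sections}
Let $\mathcal U$ be a class of functions $U_0\times Q_T\to[-2M,2M]$. Suppose that, for each $z$, the class $\{h(\cdot,z):h\in\mathcal U\}$ has sup-norm entropy at most $H$ on any $2n$ points. With probability at least $1-\zeta$, all $h\in\mathcal U$ satisfy
\[
\E_\Pi\|h(v,\cdot)\|_\mu^2\le\frac{48}n\sum_i\|h(v_i,\cdot)\|_\mu^2+C\Psi_H(n)+\frac{CM^2\log(2/\zeta)}n .
\]
\end{lemma}

\begin{proof}
Let $Y_z$ be the supremum in Lemma~\ref{lem:levels} for the section at $z$ and the sample $(v_i)$. Then $\Pr(Y_z>a+cx)\le e^{-x}$ for all $x>0$, where $c=CM^2/n$ and $a=C\Psi_H(n)+c$. Hence $\E\exp((Y_z-a)/(2c))\le2$. By Jensen's inequality and Fubini's theorem, the same holds with $\int Y_z\,d\mu(z)$ in place of $Y_z$. So this integral is at most $a+2c\log(2/\zeta)$ with probability at least $1-\zeta$. It remains to bound the supremum over $h$ of an integral in $z$ by the integral of the supremum.
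\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $h_b(v,z)=b(v,z)-\cG_*(v)(z)$, so that $|h_b|\le2M$. Since $L[\widehat\Gamma]\le L[\widehat b]+\eps_{\rm imp}$, it suffices to bound $L[\widehat b]$. Dividing $\zeta$ among a fixed number of events changes only $C$.

\emph{Part (i).} Fix $z$. We use symmetrization, the contraction principle for the $4M$-Lipschitz map $s\mapsto s^2$ on $[-2M,2M]$, and the domination of Rademacher averages by Gaussian averages \cite{LT}. With Proposition~\ref{prop:gauss} they give, for either sign,
\[
\E\sup_b\ \pm\Big(\E_\Pi h_b(v,z)^2-\frac1n\sum_ih_b(v_i,z)^2\Big)\le\frac{C\kappa M^2}{\sqrt n}.
\]
Integration in $z$ gives the same bound for $\E\sup_b\pm(L[b]-\overline L[b])$. Changing one $v_i$ changes these suprema by at most $4M^2/n$. By the bounded differences inequality, with probability at least $1-\zeta/2$,
\[
\sup_b|L[b]-\overline L[b]|\le CM^2\sqrt{(\kappa^2+\log(2/\zeta))/n}.
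\]

Now condition on $(v_i)$. Then $\widehat L[b]$ is an average of $nq$ independent variables in $[0,4M^2]$, and its mean is $\overline L[b]$. The empirical Rademacher average of $\cB_\ell$ on these $nq$ points is exactly $\widehat{\mathfrak R}/\sqrt q$. Apply symmetrization and contraction again, and apply bounded differences both to the suprema and to this average. With probability at least $1-\zeta/2$,
\[
\sup_b|\overline L[b]-\widehat L[b]|\le CM\widehat{\mathfrak R}/\sqrt q+CM^2\sqrt{\log(2/\zeta)/(nq)}.
\]
Part (i) follows from $L[\widehat b]\le\eps_{\rm app}+\eps_{\rm opt}+2\sup_b|L[b]-\widehat L[b]|$.

\emph{Part (ii), Step 1: queries.} Condition on $(v_i)$ and apply Lemma~\ref{lem:levels} with $\mathcal Z=\{v_1,\dots,v_n\}\times Q_T$ and $N=nq$. With probability at least $1-\zeta/3$, for all $b$,
\[
\overline L[b]\le48\widehat L[b]+C\Psi(nq)+CM^2\log(2/\zeta)/(nq).
\]
Choose a deterministic $b_0\in\cB_\ell$ with $L[b_0]\le\eps_{\rm app}+M^2/n$. The quantity $\widehat L[b_0]$ is an average of $n$ independent block losses in $[0,4M^2]$. Since $e^s\le1+2s$ on $[0,1]$, the exponential Markov inequality gives $\widehat L[b_0]\le2L[b_0]+4M^2\log(3/\zeta)/n$ with probability at least $1-\zeta/3$. On both events,
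\begin{equation}\label{eq:queries}
\overline L[\widehat b]\le C\big(\eps_{\rm opt}+\eps_{\rm app}+\Psi(nq)+M^2\log(2/\zeta)/n\big).
\end{equation}

\emph{Step 2: trajectories.} Recall that a class \emph{$\eps$-shatters} $k$ points if there are levels $r_1,\dots,r_k$ with the following property: for each sign vector $\sigma$, some member has values $y_i$ at these points with $\sigma_i(y_i-r_i)\ge\eps$ for all $i$. Let ${\rm fat}(\eps)$ be the largest such $k$. For a $[-M,M]$-valued class on $N$ points and $0<\eps\le M$, it is proved in \cite{ABCH} (see \cite[Theorem~12.8]{AB99}) that the sup-norm entropy at scale $\eps$ is at most
\[
C\big(1+{\rm fat}(\eps/4)\big)\log^2(eNM/\eps).
\]

Fix $z$ and restrict $\{b(\cdot,z):b\in\cB_\ell\}$ to $2n$ points. If $k$ of them are $\eps$-shattered, take $\sigma_i={\rm sgn}\,g_i$ in Proposition~\ref{prop:gauss}. This gives $\eps k\sqrt{2/\pi}\le C\kappa M\sqrt k$, so ${\rm fat}(\eps)\le C\kappa^2M^2/\eps^2$. Hence the sections of $\{h_b\}$ have entropy at most
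\[
H(\eps)=C\kappa^2M^2\eps^{-2}\log^2(2enM/\eps).
\]
Splitting the integral at $M/\sqrt n$ gives
\[
\Psi_H(n)\le\frac{M^2}{2n}+\frac{C\kappa^2M^2\log^2(en)}n\int_{M/\sqrt n}^M\frac{d\eps}\eps\le\frac{C\kappa^2M^2\log^3(en)}n .
\]
The sections also have entropy at most $\cH$. Apply Lemma~\ref{lem:sections} with whichever of the two deterministic bounds gives the smaller result. With probability at least $1-\zeta/3$, for all $b$,
\[
L[b]\le48\overline L[b]+C\min\{\Psi(n),\kappa^2M^2\log^3(en)/n\}+CM^2\log(2/\zeta)/n .
\]
Together with \eqref{eq:queries}, this proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
By induction on $\ell$, the iterates of $\omega$ and $\omega'$ differ by at most $d_\Omega(\omega,\omega')/(1-\delta)$. Thus $\cH(\eps)\le\cH_\Omega((1-\delta)\eps)$. In case (i), monotonicity gives $\eps\sqrt{\cH(\eps)}\le\mathcal I$, and hence $\Psi(N)\le\mathcal I^2/N$. If $\cH(\eps)\le C\eps^{-p}$, splitting the integral at $N^{-1/p}$ gives
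\begin{equation}\label{eq:poly}
\Psi(N)\lesssim N^{-1}\ \ (p<2),\qquad\Psi(N)\lesssim N^{-1}\log(eN)\ \ (p=2),\qquad\Psi(N)\lesssim N^{-2/p}\ \ (p>2).
\end{equation}
Insert these estimates and \eqref{eq:app} into Theorem~\ref{thm:main}(ii) or Theorem~\ref{thm:sharp}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\Pi$ put mass $1/(2n)$ at $v$ and the rest at $0$. With probability at least $1/2$ all inputs are $0$, and then all labels vanish under both equations. For any prediction at $v$, the average of its squared distances to $\cG_\omega(v)$ and $\cG_{\omega'}(v)$ is at least $\|\cG_\omega(v)-\cG_{\omega'}(v)\|_\mu^2/4$. Multiplying the three factors gives the claim.
\end{proof}

\begin{remark}[One logarithm is necessary]\label{rem:log}
Take $D=(0,N+1)$, $s_0=R_0=T=1$, $R=2$, $M=4$, $\delta=1/2$ and $F=0$. Let $\phi\in C_c^\infty(0,1)$ satisfy $\|\phi\|,\|\phi\|_{H^1}\le1$ and $a=\phi(1/2)>0$. Set $A_0=0$ and $A_ku=-u(k+\frac12)\phi$ for $1\le k\le N$. Then $S_{A_k}(t)=I-tA_k$, so Assumption~\ref{ass:contraction} holds with $C_S=2$.

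Let the target be $A_0$, let $\Pi$ be uniform on the translates $\phi(\cdot-k)$, $1\le k\le N$, and let $\mu$ be the point mass at $(\frac12,\frac12)$. If the $k$-th translate is not sampled, then $A_k$ has empirical risk $0$ and risk $a^4/(4N)$. For $N=\lceil2n/\log n\rceil$, the coupon collector theorem shows that such a $k$ exists with probability tending to $1$. For $q=n$ and $\ell\ge1$ we have $\eps_{\rm app}=0$ and $\Psi(nq)=o(1/n)$. Hence $\log^3(en)$ in Theorem~\ref{thm:main}(ii) cannot be replaced by $o(\log n)$.
\end{remark}

\section{One-Step Residuals: Proof of Theorem~\ref{thm:sharp}}\label{app:C}

\begin{lemma}\label{lem:maurey}
Let $Q\subset\R^k$ be bounded, $0<\alpha<1$ and $0<p_0<2$. Let $\mathcal W$ be a bounded subset of $C^{0,\alpha}(Q)$ with sup-norm entropy at most $C_0\eps^{-p_0}$. Put $\tau=\alpha(2-p_0)/(2k)$. Regard the linear functionals of norm at most $1$ on $\ell^\infty(Q)$ as functions on $\mathcal W$. Their sup-norm entropy is at most $C\eps^{-2/(1+\tau)}$ for $0<\eps\le1$. The constant depends only on $Q,\alpha,p_0,C_0$ and the H\"older bound.
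\end{lemma}

\begin{proof}
Partition $Q$ into at most $C\eps^{-k/\alpha}$ cells of diameter at most $\eps^{1/\alpha}$, and let $Y$ contain one point of each cell. For a functional $\lambda$, let $\nu_y$ be its value on the indicator of the cell of $y\in Y$. Then $\sum_y|\nu_y|\le1$, and $|\lambda(h)-\sum_y\nu_yh(y)|\le C\eps$ for $h\in\mathcal W$.

Let $r=\lceil\eps^{-2/(1+2\tau)}\rceil$. Fix a map $\pi:Q\to Q$ with at most $Cr$ values and $|y-\pi y|\le r^{-1/k}$. Write
\[
\sum_y\nu_yh(y)=\sum_y\nu_yh(\pi y)+\sum_y\nu_y\big(h(y)-h(\pi y)\big).
\]
The first sum is determined by a vector in an $\ell^1$ unit ball of dimension at most $Cr$. That ball has an $\eps$-net of size at most $(3/\eps)^{Cr}$.

The second sum equals $\E\xi(h)$, where the random functional $\xi$ is $h\mapsto{\rm sgn}(\nu_y)(h(y)-h(\pi y))$ with probability $|\nu_y|$ and is zero otherwise. On $\mathcal W$ we have $|\xi(h)|\le Cr^{-\alpha/k}$ and $|\xi(h)-\xi(h')|\le2\|h-h'\|$. For independent copies $\xi_1,\dots,\xi_r$, symmetrization and Dudley's entropy bound \cite[Theorem~8.1.3]{Ver} give
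\[
\E\sup_{h\in\mathcal W}\Big|\frac1r\sum_j\xi_j(h)-\E\xi(h)\Big|
\le\frac C{\sqrt r}\int_0^{Cr^{-\alpha/k}}\sqrt{1+s^{-p_0}}\,ds\le Cr^{-1/2-\tau}\le C\eps .
\]
Some realization of the average attains this bound. All realizations, for all $\lambda$, belong to one set of at most $(2|Y|+1)^r$ functionals.

We have constructed a $C\eps$-net whose logarithmic size is at most $Cr\log(2/\eps)\le C\eps^{-2/(1+\tau)}$. Rescaling $\eps$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Define the error and the residual by
\[
e_\omega(v)=\cG_\omega(v)-\cG_*(v),\qquad r_\omega(v)=\cT_{\omega,v}[\cG_*(v)]-\cG_*(v).
\]
Both are bounded by $2M$.

\emph{Step 1: equivalence of norms.} We have $e_\omega-r_\omega=\cK_A[F(\cG_\omega)-F(\cG_*)]$. With $a=C_2L_0$ and $v$ fixed, this implies
\[
\|e_\omega(t)-r_\omega(t)\|_{L^2(D)}\le a\int_0^t\|e_\omega(s)\|_{L^2(D)}\,ds .
\]
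Young's inequality gives $\|r_\omega\|_{L^2(Q_T)}\le(1+aT)\|e_\omega\|_{L^2(Q_T)}$. In the other direction, Gronwall's inequality gives
\[
\|e_\omega(t)\|_{L^2(D)}\le\|r_\omega(t)\|_{L^2(D)}+a\int_0^te^{a(t-s)}\|r_\omega(s)\|_{L^2(D)}\,ds,
\]
so that $\|e_\omega\|_{L^2(Q_T)}\le e^{aT}\|r_\omega\|_{L^2(Q_T)}$. By Assumption~\ref{ass:regular}(a), uniformly in $\omega$ and $v$,
\begin{equation}\label{eq:equiv}
\|e_\omega(v)\|_\mu\asymp\|r_\omega(v)\|_\mu .
\end{equation}

\emph{Step 2: entropy of the sections.} Fix $z$. By Lemma~\ref{lem:normal} and the Hahn--Banach theorem,
\[
r_\omega(v)(z)=\frac MR\lambda_1(v)+\delta\,\lambda_2\big(f_\omega(\cG_*(v))\big)-\cG_*(v)(z),
\]
where $\lambda_1,\lambda_2$ are functionals of norm at most $1$ on $\ell^\infty(D)$ and $\ell^\infty(Q_T)$. They depend on $\omega$ and $z$ but not on $v$. The last term does not depend on $\omega$.

The ball $U_0$ is bounded in a H\"older space by Sobolev embedding. Its sup-norm entropy is $O(\eps^{-d/s_0})$ by \cite{BS}, after extension to a cube. Since $d/s_0<2$, Lemma~\ref{lem:maurey} applies to the first term with $\mathcal W=U_0$. (The torus is identified with $[0,2\pi)^d$.)

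In the second term, replace $f_\omega$ by the nearest element $f$ of an $\eps$-net of $\cL$. This costs error $\eps$ and entropy $C/\eps$. For each such $f$, the set $\{f(\cG_*(v)):v\in U_0\}$ is H\"older bounded by Assumption~\ref{ass:regular}(c). By \eqref{eq:fixed} it is a Lipschitz image of $U_0$, so its entropy is $O(\eps^{-d/s_0})$. Both bounds are uniform in $f$, and Lemma~\ref{lem:maurey} applies again.

Hence $\{v\mapsto r_\omega(v)(z):\omega\in\Om\}$ has sup-norm entropy at most $H(\eps)=C\eps^{-p_1}$ on $(0,M]$, for some $p_1\in[1,2)$. Neither $C$ nor $p_1$ depends on $z$ or on the size of $\Om$. In particular, $\Psi_H(n)\le C/n$.

\emph{Step 3: conclusion.} Apply Lemma~\ref{lem:sections} to the residuals and use \eqref{eq:equiv} on both sides. With probability at least $1-\zeta/3$, all $\omega$ satisfy
\[
L[\cG_\omega]\le C\overline L[\cG_\omega]+C\log(2/\zeta)/n .
\]
By \eqref{eq:fixed}, all $b\in\cB_\ell$ then satisfy $L[b]\le C(\overline L[b]+\delta^{2\ell}+\log(2/\zeta)/n)$. Combine this with \eqref{eq:queries}.
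\end{proof}

\section{Unknown Coefficients on the Torus: Proof of Theorem~\ref{thm:torus}}\label{app:D}

\subsection{Verification of the Assumptions for $\Omega_\gamma$}
The semigroup $S(t)=e^{-t(-\Delta)^{\gamma/2}}$ is convolution with a probability density. The operator $B_{V,w}$ has norm at most $2$ on both $C(\mathbb T^d)$ and $L^2$. Hence $S_A(t)$ has norm at most $e^{2t}$ on both spaces. With \eqref{eq:time}, this gives Assumption~\ref{ass:contraction} and parts (a) and (b) of Assumption~\ref{ass:regular}.

Let $\chi:\R^d\to[0,1]$ be smooth and even, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. For $K>0$, let $\chi_K$ be the Fourier multiplier with symbol $\chi(\xi/K)$. These operators are uniformly bounded on $C(\mathbb T^d)$ and converge strongly to $I$ as $K\to\infty$. We claim that
\begin{equation}\label{eq:decay}
\|S(t)(I-\chi_K)\|\le Ce^{-tK^\gamma/2},\qquad\text{and hence}\qquad\int_0^\infty\|S(t)(I-\chi_K)\|\,dt\le CK^{-\gamma}.
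\end{equation}
Put $s=tK^\gamma$. The claim is clear for $s\le1$. The rescaled symbol $e^{-s|\eta|^\gamma}(\chi(\eta/2)-\chi(\eta))$ is supported in $1\le|\eta|\le4$, and its derivatives of order at most $2d$ are bounded by $Ce^{-s/2}$. So its inverse Fourier transform has $L^1(\R^d)$ norm at most $Ce^{-s/2}$. Periodization gives $\|S(t)(\chi_{2K}-\chi_K)\|\le Ce^{-s/2}$. For $s\ge1$, summing over $K,2K,4K,\dots$ proves \eqref{eq:decay}.

A solution with datum $v\in U_0$ satisfies $u(t)=S(t)v+\int_0^tS(t-\tau)h(\tau)\,d\tau$, where $h=F(u)-B_{V,w}u$ is bounded by $(L_0+2)M$. Let $K\ge1$. The Cauchy--Schwarz inequality for the Fourier series of $v$, together with \eqref{eq:decay}, gives
\[
\|(I-\chi_K)u\|\le C\big(K^{d/2-s_0}+K^{-\gamma}\big).
\]
The function $\chi_Ku$ has $O(K^d)$ Fourier coefficients. They are bounded, and they are $CK^2$-Lipschitz in time because $\partial_t\widehat u=-|\xi|^\gamma\widehat u+\widehat h$. So $\chi_Ku$ is $CK^{d+2}$-Lipschitz on $Q_T$. For $0<|z-z'|\le1$, the choice $K=|z-z'|^{-1/(2d+4)}$ proves Assumption~\ref{ass:regular}(c), uniformly over the class.

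\subsection{Entropy and Upper Bound for $\Omega_\gamma$}
Write $*$ for time convolution of operator families, and define the seminorm
\[
\|B\|_*=\sup_{t\le T}\|(S*(BS))(t)\|\le T\|B\| .
\]
Let $A,A'$ have lower-order parts $B,B'$, and put $G=S*((B-B')S)$. Duhamel's formula gives
\[
S_{A'}-S_A=S_A*((B-B')S_{A'}),\qquad S_A=S-(S_AB)*S,\qquad S_{A'}=S-S*(B'S_{A'}).
\]
Substituting the last two identities into the first yields
\[
S_{A'}-S_A=G-(S_AB)*G-G*(B'S_{A'})+(S_AB)*G*(B'S_{A'}).
\]
Therefore $\sup_{t\le T}\|S_A(t)-S_{A'}(t)\|\le C\|B-B'\|_*$, and
\begin{equation}\label{eq:dOmega}
d_\Omega(\omega,\omega')\le C\|B-B'\|_*+C\|F-F'\|_{L^\infty([-M,M])}.
\end{equation}

Suppose that $V$ and $w$ have spectrum in $\{|\xi|\ge5K\}$, and let $B=B_{V,w}$. Then $\chi_KB\chi_K=0$, so $B=(I-\chi_K)B+\chi_KB(I-\chi_K)$. By \eqref{eq:decay}, $\|B\|_*\le CK^{-\gamma}(\|V\|+\|w\|)$.

Let $\mathcal P_0$ be the space of real trigonometric polynomials with spectrum in $|\xi|\le2$. For $j\ge1$, let $\mathcal P_j$ be the corresponding space for $2^{j-1}\le|\xi|\le2^{j+1}$. Then $\dim\mathcal P_j\le C2^{jd}$, and we have shown that
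\[
\|B_{V,w}\|_*\le C2^{-j\gamma}(\|V\|+\|w\|)\qquad(V,w\in\mathcal P_j).
\]

Decompose an admissible pair $(V,w)$ using $I=\chi_1+\sum_{j\ge1}(\chi_{2^j}-\chi_{2^{j-1}})$. The $j$-th piece lies in a ball of radius $C$ in $\mathcal P_j\times\mathcal P_j$. Given $k$, approximate each piece with $j\le k$ by a net element to accuracy $2^{-2\gamma(k-j)}$, and discard the other pieces. The error in $\|\cdot\|_*$ is at most
\[
C\sum_{j\le k}2^{-j\gamma}2^{-2\gamma(k-j)}+C\sum_{j>k}2^{-j\gamma}\le C2^{-k\gamma}.
\]
By the volume bound for nets, the logarithm of the number of choices is at most $C\sum_{j\le k}2^{jd}(1+k-j)\le C2^{kd}$. Moving the centers into the class at most doubles the error.

With \eqref{eq:dOmega} and the entropy of $\cL$, we obtain $\cH_\Omega(\eps)\le C(\eps^{-d/\gamma}+\eps^{-1})$. Apply Theorem~\ref{thm:sharp} with the identity implementation map, use \eqref{eq:poly}, and integrate the tail bound. This proves the upper bounds in (i).

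\subsection{Lower Bounds}
Fix a constant function $v\equiv a_0>0$ in $U_0$. For $V=w=0$, the nonlinearities $0$ and $-L_0u$ give the solutions $a_0$ and $a_0e^{-L_0t}$. The same is true in $\Omega_{\rm ell}$ with $c=0$. Proposition~\ref{prop:lower} gives a lower bound of order $1/n$ for both classes.

For the second term in (i), let $\Pi$ be the point mass at $v$, and set $V=0$ and $F=0$. Put $N=nq$, $r=\lceil(2N)^{1/d}\rceil$ and $K=r^d\ge2N$. Choose a nonzero $\psi\in C_c^\infty((0,2\pi)^d)$ with mean zero and $\|\psi\|\le1$. For $\theta\in\R^K$ define
\[
w_\theta(x)=\sum_{k\in\{0,\dots,r-1\}^d}\theta_k\,\psi(rx-2\pi k),\qquad
u_\theta(t)=a_0+a_0\int_0^tS(\tau)w_\theta\,d\tau .
\]
Since $\langle u_\theta(t)\rangle=a_0$, the function $u_\theta$ solves the equation with profile $w_\theta$. That equation belongs to $\Omega_\gamma$ when $\theta\in[-1,1]^K$.

The bumps have disjoint supports, so $\|w_\theta\|_{L^2}^2\asymp|\theta|^2/K$ and $\|\Delta w_\theta\|_{L^2}\asymp r^2\|w_\theta\|_{L^2}$. For $\xi\ne0$ we have $\int_0^te^{-\tau|\xi|^\gamma}d\tau\ge(1-e^{-t})|\xi|^{-\gamma}$. Apply Jensen's inequality to $s\mapsto s^{-\gamma/2}$ at $s=|\xi|^4$, with weights proportional to the squared Fourier coefficients. We obtain
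\begin{equation}\label{eq:sep}
\|u_\theta-u_{\theta'}\|_\mu^2\gtrsim\sum_{\xi\ne0}|\xi|^{-2\gamma}|\widehat w_{\theta-\theta'}(\xi)|^2\gtrsim r^{-2\gamma}\frac{|\theta-\theta'|^2}K .
\end{equation}

Draw $\theta$ uniformly from $[-1,1]^K$. Project the estimator's prediction at $v$ orthogonally in $L^2(\mu)$ onto the affine space $\{u_{\theta'}:\theta'\in\R^K\}$. This does not increase the risk, and it defines an estimate $\widehat\theta$.

Condition on the query points and on the estimator's internal randomness. The $N$ labels are affine in $\theta$. So $\widehat\theta$ is a function of $\mathsf P\theta$ for some orthogonal projection $\mathsf P$ of rank $N$. Since $\E|\mathsf P\theta|^2=N/3$, we have $\Pr(|\mathsf P\theta|>\sqrt N)\le1/3$. A ball of radius $\sqrt j$ in $\R^j$ has volume at most $(2\pi e)^{j/2}$. With $\eta=1/15$, Fubini's theorem gives
\[
\Pr\big(|\mathsf P\theta|\le\sqrt N,\ |\theta-\widehat\theta|\le\eta\sqrt{K-N}\big)
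\le2^{-K}(2\pi e)^{K/2}\eta^{K-N}\le(\pi e\eta/2)^{K/2}\le\tfrac13 .
\]
Thus $|\theta-\widehat\theta|^2\ge\eta^2K/2$ with probability at least $1/3$. By \eqref{eq:sep}, the average risk is at least a constant times $r^{-2\gamma}\asymp(nq)^{-2\gamma/d}$. This completes the proof of (i).

\subsection{Upper Bound for $\Omega_{\rm ell}$}
These semigroups are contractions on $C(\mathbb T^d)$ and on $L^2$. So Assumption~\ref{ass:contraction} and parts (a) and (b) of Assumption~\ref{ass:regular} hold.

Every solution, and every Picard iterate of depth at least one, is a weak solution of $\partial_tu-\nabla\cdot(a\nabla u)=h$ with $\|u\|\le M$ and $\|h\|\le(L_0+1)M$. Its initial datum lies in $U_0$, which is bounded in a H\"older space. The De Giorgi--Nash--Moser estimate up to the initial time \cite[Chapter~III, Theorem~10.1]{LSU} bounds such functions in $C^{0,\alpha}(Q_T)$. The exponent $\alpha\in(0,1)$ depends on $d,s_0,\lambda,\Lambda$, and the bound does not involve derivatives of $a$. This gives Assumption~\ref{ass:regular}(c).

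A ball of $C^{0,\alpha}(Q_T)$ has sup-norm entropy $O(\eps^{-p})$ with $p=(d+1)/\alpha>2$ \cite{KT}. Covering each of $2n$ trajectories separately gives $\cH(\eps)\le Cn\eps^{-p}$. Hence $\Psi(nq)\le Cq^{-2/p}$, and Theorem~\ref{thm:sharp} proves (ii) with $\beta=2/p$. \qed

\end{document}
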